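# A short proof of the gradient error bound for domain decomposition and balanced truncation in optimization problems with localized variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of an error estimate of Antil, Heinkenschloss, Hoppe and Sorensen for optimization problems governed by coercive, semidiscretized linear parabolic equations. The optimization variables act on one subdomain, and the other subdomain is reduced by balanced truncation. As in the original theorem, the reduced subdomain has zero initial data, a quadratic objective and no mass coupling to the interface, the rest of the objective has Lipschitz gradients, and the matrices have bounded parameter derivatives. The gradient error is then bounded by the sum of the truncated Hankel singular values, times an explicit constant that involves the input and the reduced state and adjoint. Under a convexity condition, a bound of the same form holds for the error in the minimizers. The proof differentiates the equation for the state error and tests it with the reduced adjoint. The full order adjoint and the analysis of the adjoint error are not needed.

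**Keywords** PDE constrained optimization · Domain decomposition · Balanced truncation · Error estimates

## 1 Introduction

We consider optimization problems for linear time dependent advection diffusion equations whose parameters $\theta$ influence only a part $\Omega_2$ of the spatial domain. Discretization in space leads to

$$
\min_{\theta\in\Theta}\ J(\theta)=\int_0^T\ell(\mathbf y(t),t,\theta)\,dt,\qquad
\mathbf M(\theta)\mathbf y'+\mathbf A(\theta)\mathbf y=\mathbf B(\theta)\mathbf u,\quad \mathbf y(0)=\mathbf y_0, \tag{1}
$$

with a given input $\mathbf u$ and a closed convex set $\Theta$. Antil, Heinkenschloss, Hoppe and Sorensen [2] apply balanced truncation on the remaining subdomain $\Omega_1$ and obtain a reduced objective $\widehat J$. Under the assumptions recalled in Sect. 4.1, their main result [2, Theorem 2] is

$$
\|\nabla J(\theta)-\nabla\widehat J(\theta)\|\le\frac c\alpha\,\tau .
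$$

Here $\tau$ is the sum of the truncated Hankel singular values, $\alpha$ is the coercivity constant, and $c$ depends on the input and on the reduced state and adjoint.

The proof in [2], which is the only one we know of, represents both gradients by adjoints. It estimates the state error through an auxiliary state equation, estimates the adjoint error through an auxiliary adjoint equation, and inserts the two results into the difference of the gradient formulas. The method is carried over to the Stokes system in [1]. Adjoint errors also enter the gradient estimates for reduced basis methods in [9] and the recent estimates for the control of switched systems in [8]. The papers [4,13] bound the input-output error of a coupled system by the errors of its reduced subsystems. We take from them the view of a subsystem as an operator.

Our aim is to show that the state error is the only solution error that has to be estimated. It can be split in two ways, around the full subdomain operator or around the reduced one. The first splitting bounds the state error, as in [2, Lemma 2]. We differentiate the second splitting with respect to $\theta$ and test it with the reduced adjoint. The unknown derivative of the error drops out, and an exact formula for the gradient error remains. One integration by parts and a second use of the same energy estimate thus replace the adjoint error analysis [2, Lemma 3], which is the longest step of the original proof. The two adjoint gradient formulas and the truncation bound for the adjoint subsystem are not used either. Testing an error equation with an approximate adjoint is a familiar device in goal oriented error estimation [5,11]. Here it is applied to the differentiated error equation.

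Section 2 recalls balanced truncation, and Sect. 3 treats the linear quadratic case. Section 4, which does not depend on Sect. 3, contains the proof of the main theorem. The Appendix proves the energy estimate. For completeness it also proves the classical truncation bound, which [2] quotes from the literature.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The spaces $L^2$ and $H^1$ consist of vector valued functions on $(0,T)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$. A prime denotes the time derivative, and tuples of vectors are read as columns.

## 2 Balanced truncation model reduction

Let $\mathbf M$ be symmetric positive definite, and suppose that for some $\alpha>0$

$$
\mathbf v^T\mathbf A\mathbf v\ge\alpha\,\mathbf v^T\mathbf M\mathbf v\qquad\text{for all }\mathbf v\in\mathbb R^N. \tag{2}
$$

Then the system

$$
\mathbf M\mathbf y'+\mathbf A\mathbf y=\mathbf B\mathbf u,\qquad \mathbf y(0)=\mathbf 0,\qquad \mathbf z=\mathbf C\mathbf y+\mathbf D\mathbf u \tag{3}
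$$

is asymptotically stable. Let $\sigma_1\ge\dots\ge\sigma_N\ge0$ be its Hankel singular values, and let $\mathbf S$ be the diagonal matrix of the nonzero ones. The map $\mathbf u\mapsto\mathbf z$ has a balanced realization [3,10]. This is a realization with identity mass matrix and matrices $\mathbf A_b,\mathbf B_b,\mathbf C_b,\mathbf D$ such that

$$
\mathbf A_b\mathbf S+\mathbf S\mathbf A_b^T=\mathbf B_b\mathbf B_b^T,\qquad
\mathbf A_b^T\mathbf S+\mathbf S\mathbf A_b=\mathbf C_b^T\mathbf C_b. \tag{4}
$$

Balanced truncation retains the first $n$ states of this realization. The resulting matrices have the form $\widehat{\mathbf A}=\mathcal W^T\mathbf A\mathcal V$, $\widehat{\mathbf B}=\mathcal W^T\mathbf B$, $\widehat{\mathbf C}=\mathbf C\mathcal V$, where $\mathcal V,\mathcal W$ are computed from the Gramians of (3) and $\mathcal W^T\mathbf M\mathcal V=\mathbf I$. The reduced output $\widehat{\mathbf z}$ satisfies the bound of Enns [6] and Glover [7],

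$$
\|\mathbf z-\widehat{\mathbf z}\|_{L^2}\le2\tau\|\mathbf u\|_{L^2}\quad\text{for all }\mathbf u\in L^2,\qquad \tau=\sigma_{n+1}+\dots+\sigma_N. \tag{5}
$$

A proof is given in Lemma 3 of the Appendix.

## 3 Balanced truncation and linear quadratic control

We first illustrate the operator notation on the preliminary result [2, Theorem 1]. The argument in this section is that of [2]. Let $\mathcal H$ and $\widehat{\mathcal H}$ be the input-output operators of (3) and of its truncation. For $\mathbf d\in L^2$ put

$$
J(\mathbf u)=\tfrac12\|\mathcal H\mathbf u-\mathbf d\|_{L^2}^2,\qquad
\widehat J(\mathbf u)=\tfrac12\|\widehat{\mathcal H}\mathbf u-\mathbf d\|_{L^2}^2 .
$$

**Theorem 1** *Assume (2) and set $c=\alpha^{-1}\|\mathbf C\mathbf M^{-1/2}\|\,\|\mathbf M^{-1/2}\mathbf B\|+\|\mathbf D\|$. For every $\mathbf u\in L^2$,*

$$
\|\nabla J(\mathbf u)-\nabla\widehat J(\mathbf u)\|_{L^2}\le2\big(c\|\mathbf u\|_{L^2}+\|\widehat{\mathcal H}\mathbf u-\mathbf d\|_{L^2}\big)\tau .
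$$

*Proof* The difference of the gradients is

$$
\mathcal H^*(\mathcal H-\widehat{\mathcal H})\mathbf u+(\mathcal H-\widehat{\mathcal H})^*(\widehat{\mathcal H}\mathbf u-\mathbf d).
$$

The operator norm of $\mathcal H$ is at most $c$ by Lemma 2 in the Appendix, and that of $\mathcal H-\widehat{\mathcal H}$ is at most $2\tau$ by (5). □

## 4 The optimization problem

### 4.1 Domain decomposition

We return to (1) in the setting of [2, Sect. 4]. Write $\mathbf y=(\mathbf y_1,\mathbf x)$, where $\mathbf y_1\in\mathbb R^{N_1}$ contains the interior unknowns of $\Omega_1$, and $\mathbf x=(\mathbf y_\Gamma,\mathbf y_I^{(2)})$ contains those of the interface and of the interior of $\Omega_2$. The data have the form

$$
\mathbf M=\begin{pmatrix}\mathbf M_1&\mathbf 0\\ \mathbf 0&\mathbf M_2(\theta)\end{pmatrix},\quad
\mathbf A=\begin{pmatrix}\mathbf A_1&\mathbf A_{12}\\ \mathbf A_{21}&\mathbf A_2(\theta)\end{pmatrix},\quad
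\mathbf B\mathbf u=\begin{pmatrix}\mathbf B_1\mathbf u_1\\ \mathbf B_2(\theta)\mathbf u_2\end{pmatrix},\quad
\mathbf y_0=\begin{pmatrix}\mathbf 0\\ \mathbf x_0\end{pmatrix}, \tag{6a}
$$

$$
\ell(\mathbf y,t,\theta)=\tfrac12\|\mathbf C_1\mathbf y_1-\mathbf d(t)\|^2+\widetilde\ell(\mathbf x,t,\theta), \tag{6b}
$$

with $\mathbf u=(\mathbf u_1,\mathbf u_2)$ and $\mathbf d$ in $L^2$; see [2, (22), (25), (30)]. The hypotheses of [2, Theorem 2] are the following, for all $\theta\in\Theta$.

- **(A1)** The matrix $\mathbf M(\theta)$ is symmetric positive definite, and (2) holds.
- **(A2)** The gradients of $\widetilde\ell$ with respect to $\mathbf y_\Gamma$, $\mathbf y_I^{(2)}$ and $\theta$ are each Lipschitz continuous in $\mathbf x$ with constant $L$.
- **(A3)** The derivatives of $\mathbf M_2,\mathbf A_2,\mathbf B_2$ in any direction $\widetilde\theta$ with $\|\widetilde\theta\|\le1$ have norm at most $\gamma$.

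Condition [2, (27)] is printed with the sign that belongs to the convention $\mathbf M\mathbf y'=\mathbf A\mathbf y+\mathbf B\mathbf u$. For the state equation in (1) it reads (2), and this is how it is used there.

We also adopt the smoothness that is implicit in the optimality conditions of [2]. The matrices are continuously differentiable near $\Theta$, the function $\nabla_{\mathbf x}\widetilde\ell(\mathbf 0,\cdot,\theta)$ lies in $L^2$, and the objectives may be differentiated under the integral sign. The last two properties hold, for example, if $\widetilde\ell$ and its gradients are continuous.

### 4.2 Reduction of the fixed subdomain problem

Given $\mathbf u_1,\boldsymbol\xi\in L^2$, let $\boldsymbol\eta$ solve

$$
\mathbf M_1\boldsymbol\eta'+\mathbf A_1\boldsymbol\eta=\mathbf B_1\mathbf u_1-\mathbf A_{12}\boldsymbol\xi,\qquad\boldsymbol\eta(0)=\mathbf 0. \tag{7}
$$

The pair $\mathbf M_1,\mathbf A_1$ inherits (2). We apply balanced truncation to (7), with input $(\mathbf u_1,\boldsymbol\xi)$ and output $(\mathbf C_1\boldsymbol\eta,\mathbf A_{21}\boldsymbol\eta)$, and obtain

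$$
\widehat{\boldsymbol\eta}'+\widehat{\mathbf A}_1\widehat{\boldsymbol\eta}=\widehat{\mathbf B}_1\mathbf u_1-\widehat{\mathbf A}_{12}\boldsymbol\xi,\qquad\widehat{\boldsymbol\eta}(0)=\mathbf 0, \tag{8}
$$

with output $(\widehat{\mathbf C}_1\widehat{\boldsymbol\eta},\widehat{\mathbf A}_{21}\widehat{\boldsymbol\eta})$. The input and output matrices of (7) differ from those of [2, (26)] only by zero columns, zero rows and a sign. Hence the Gramians and the projection are the same as there. From now on

$$
\tau=\sigma_{n+1}+\dots+\sigma_{N_1},\qquad\tau_0=\sigma_1+\dots+\sigma_{N_1}
$$

refer to this subsystem.

Replacing $\mathbf M_1$ by $\mathbf I$ and $\mathbf A_1,\mathbf A_{12},\mathbf A_{21},\mathbf B_1,\mathbf C_1$ by their reduced versions in (6) defines the matrices $\widehat{\mathbf M},\widehat{\mathbf A}$, the reduced state $\widehat{\mathbf y}=(\widehat{\mathbf y}_1,\widehat{\mathbf x})$ and the reduced objective $\widehat J(\theta)$. The reduced adjoint $\widehat{\boldsymbol\lambda}=(\widehat{\boldsymbol\lambda}_1,\widehat{\boldsymbol\lambda}_2)$ solves

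$$
-\widehat{\mathbf M}\widehat{\boldsymbol\lambda}'+\widehat{\mathbf A}^T\widehat{\boldsymbol\lambda}
=-\big(\widehat{\mathbf C}_1^T(\widehat{\mathbf C}_1\widehat{\mathbf y}_1-\mathbf d),\ \nabla_{\mathbf x}\widetilde\ell(\widehat{\mathbf x},t,\theta)\big),\qquad\widehat{\boldsymbol\lambda}(T)=\mathbf 0. \tag{9}
$$

These are the objects of [2, (32), (33)].

To compare the two problems, we append $\boldsymbol\xi$ to the outputs of (7) and (8) and set

$$
\mathcal G(\mathbf u_1,\boldsymbol\xi)=(\mathbf C_1\boldsymbol\eta,\mathbf A_{21}\boldsymbol\eta,\boldsymbol\xi),\qquad
\widehat{\mathcal G}(\mathbf u_1,\boldsymbol\xi)=(\widehat{\mathbf C}_1\widehat{\boldsymbol\eta},\widehat{\mathbf A}_{21}\widehat{\boldsymbol\eta},\boldsymbol\xi),\qquad
\mathcal E=\mathcal G-\widehat{\mathcal G}.
$$

These bounded linear operators on $L^2$ do not depend on $\theta$. The second block row of the state equation is described by the operator

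$$
\mathcal R(\mathbf z,\mathbf q,\boldsymbol\xi)=\mathbf M_2(\theta)\boldsymbol\xi'+\mathbf A_2(\theta)\boldsymbol\xi+\mathbf q ,
$$

which is the same for both problems. The full and reduced state equations now read

$$
\mathcal R\mathbf w=\mathbf B_2\mathbf u_2=\mathcal R\widehat{\mathbf w},\qquad\text{where}\quad
\mathbf w=\mathcal G(\mathbf u_1,\mathbf x),\quad\widehat{\mathbf w}=\widehat{\mathcal G}(\mathbf u_1,\widehat{\mathbf x}), \tag{10}
$$

with $\mathbf x(0)=\widehat{\mathbf x}(0)=\mathbf x_0$. The third component of $\mathcal E$ is zero, so $\mathcal R\mathcal E$ is just the second component of $\mathcal E$. Thus (5) gives

$$
\|\mathcal R\mathcal E(\mathbf u_1,\boldsymbol\xi)\|_{L^2}\le\|\mathcal E(\mathbf u_1,\boldsymbol\xi)\|_{L^2}\le2\tau\|(\mathbf u_1,\boldsymbol\xi)\|_{L^2}. \tag{11}
$$

### 4.3 Error analysis

Fix $\theta\in\Theta$. The integrand (6b) depends on the state only through $\mathbf w$. Its gradients with respect to $\mathbf w$ and $\theta$ along the full state are

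$$
\mathbf g=\big(\mathbf C_1\mathbf y_1-\mathbf d,\ \mathbf 0,\ \nabla_{\mathbf x}\widetilde\ell(\mathbf x,t,\theta)\big),\qquad
\mathbf h=\nabla_\theta\widetilde\ell(\mathbf x,t,\theta).
$$

Let $\widehat{\mathbf g},\widehat{\mathbf h}$ be their reduced counterparts. Let $\mathbf O$ be the matrix of the map $(\boldsymbol\eta,\boldsymbol\xi)\mapsto(\mathbf C_1\boldsymbol\eta,\mathbf A_{21}\boldsymbol\eta,\boldsymbol\xi)$, and put

$$
K=\|\mathbf O\|\,\|\mathbf M^{-1}\|\min\{\alpha^{-1},2T\},\qquad
\beta=\gamma\big(1+\|\mathbf M_2^{-1}(\mathbf I\mid\mathbf A_2)\|\big),\qquad
L_1=\max\{1,\sqrt2L\}.
$$

**Lemma 1** *Assume (6) and (A1). Every $\boldsymbol\xi\in H^1$ with $\boldsymbol\xi(0)=\mathbf 0$ satisfies*

$$
\|\mathcal G(\mathbf 0,\boldsymbol\xi)\|_{L^2}\le K\,\|\mathcal R\mathcal G(\mathbf 0,\boldsymbol\xi)\|_{L^2}, \tag{12a}
$$

$$
\langle\widehat{\mathbf g},\widehat{\mathcal G}(\mathbf 0,\boldsymbol\xi)\rangle=-\langle\widehat{\boldsymbol\lambda}_2,\mathcal R\widehat{\mathcal G}(\mathbf 0,\boldsymbol\xi)\rangle. \tag{12b}
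$$

*Proof* Solve (7) and (8) with $\mathbf u_1=\mathbf 0$. The functions $\boldsymbol\varphi=(\boldsymbol\eta,\boldsymbol\xi)$ and $\widehat{\boldsymbol\varphi}=(\widehat{\boldsymbol\eta},\boldsymbol\xi)$ vanish at $t=0$ and satisfy

$$
\mathbf M\boldsymbol\varphi'+\mathbf A\boldsymbol\varphi=\big(\mathbf 0,\mathcal R\mathcal G(\mathbf 0,\boldsymbol\xi)\big),\qquad
\widehat{\mathbf M}\widehat{\boldsymbol\varphi}'+\widehat{\mathbf A}\widehat{\boldsymbol\varphi}=\big(\mathbf 0,\mathcal R\widehat{\mathcal G}(\mathbf 0,\boldsymbol\xi)\big).
$$

Since $\mathcal G(\mathbf 0,\boldsymbol\xi)=\mathbf O\boldsymbol\varphi$, the energy estimate (Lemma 2) for the first equation gives (12a). Testing the second equation with $\widehat{\boldsymbol\lambda}$, integrating by parts and using (9) gives (12b). □

**Theorem 2** *In the setting of Sect. 4.1, let (A1)–(A3) hold. For every $\theta\in\Theta$ and every truncation order $n$,*

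$$
\|\nabla J(\theta)-\nabla\widehat J(\theta)\|\le\frac c\alpha\,(\sigma_{n+1}+\dots+\sigma_{N_1}).
$$

*The constant $c$ is given by (18). It is determined by the data of the full problem and the two numbers*

$$
a=\|\mathbf u\|_{L^2}+\|\widehat{\mathbf x}\|_{L^2}+\|\widehat{\mathbf x}'\|_{L^2},\qquad
b=\|(\widehat{\mathbf C}_1\widehat{\mathbf y}_1-\mathbf d,\ \widehat{\boldsymbol\lambda}_2)\|_{L^2}.
$$

*Proof* Put $\mathbf e=\mathbf w-\widehat{\mathbf w}$ and $\boldsymbol\xi=\mathbf x-\widehat{\mathbf x}$. By (10), for all parameters near $\theta$,

$$
\mathcal R\mathbf e=\mathbf 0,\qquad\boldsymbol\xi(0)=\mathbf 0,\qquad
\mathbf e=\mathcal G(\mathbf 0,\boldsymbol\xi)+\mathcal E(\mathbf u_1,\widehat{\mathbf x})
=\widehat{\mathcal G}(\mathbf 0,\boldsymbol\xi)+\mathcal E(\mathbf u_1,\mathbf x). \tag{13}
$$

Let $\partial$ be the derivative with respect to $\theta$ in a unit direction $\widetilde\theta$. The states solve linear differential equations whose coefficients are continuously differentiable in $\theta$, so they are differentiable as maps into $H^1$. Therefore $\partial$ commutes with the time derivative and with $\mathcal G,\widehat{\mathcal G},\mathcal E$, and $\partial\mathbf x(0)=\partial\boldsymbol\xi(0)=\mathbf 0$.

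*An identity for the gradient error.* Set $\mathbf s=\mathcal E(\mathbf 0,\partial\mathbf x)$. Differentiating $\mathcal R\mathbf e=\mathbf 0$ and the second splitting in (13) yields

$$
\mathcal R\,\partial\mathbf e=-(\partial\mathcal R)\mathbf e,\qquad
\partial\mathbf e-\mathbf s=\widehat{\mathcal G}(\mathbf 0,\partial\boldsymbol\xi).
$$

Hence (12b), applied to $\partial\boldsymbol\xi$, states that

$$
\langle\widehat{\mathbf g},\partial\mathbf e-\mathbf s\rangle=\langle\widehat{\boldsymbol\lambda}_2,(\partial\mathcal R)\mathbf e+\mathcal R\mathbf s\rangle .
$$

By the chain rule, with $\widetilde\theta$ regarded as a constant function of $t$,

$$
\partial J-\partial\widehat J=\langle\mathbf h-\widehat{\mathbf h},\widetilde\theta\rangle+\langle\mathbf g-\widehat{\mathbf g},\partial\mathbf w\rangle+\langle\widehat{\mathbf g},\partial\mathbf e\rangle .
$$

We eliminate $\partial\mathbf e$ between the last two equations. Since the second component of $\mathbf s$ is $\mathcal R\mathbf s$ and the third is zero, we obtain

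$$
\begin{aligned}
\partial J-\partial\widehat J={}&\langle\mathbf h-\widehat{\mathbf h},\widetilde\theta\rangle+\langle\mathbf g-\widehat{\mathbf g},\partial\mathbf w\rangle+\langle\widehat{\boldsymbol\lambda}_2,(\partial\mathcal R)\mathbf e\rangle\\
&+\big\langle(\widehat{\mathbf C}_1\widehat{\mathbf y}_1-\mathbf d,\ \widehat{\boldsymbol\lambda}_2,\ \mathbf 0),\ \mathbf s\big\rangle .
\end{aligned} \tag{14}
$$

*Bounds for the factors.* The first splitting in (13) gives $\mathcal R\mathcal G(\mathbf 0,\boldsymbol\xi)=-\mathcal R\mathcal E(\mathbf u_1,\widehat{\mathbf x})$. By (12a) and (11),

$$
\|\mathbf e\|_{L^2}\le c_1\tau,\qquad c_1=2(1+K)a. \tag{15}
$$

The equation $\mathcal R\mathbf e=\mathbf 0$ means $\boldsymbol\xi'=-\mathbf M_2^{-1}(\mathbf 0\mid\mathbf I\mid\mathbf A_2)\mathbf e$. So (A3) implies

$$
\|(\partial\mathcal R)\mathbf e\|_{L^2}=\|(\partial\mathbf M_2)\boldsymbol\xi'+(\partial\mathbf A_2)\boldsymbol\xi\|_{L^2}\le\beta\|\mathbf e\|_{L^2}. \tag{16}
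$$

Differentiation of the full equation in (10) gives $\partial\mathbf w=\mathcal G(\mathbf 0,\partial\mathbf x)$ and

$$
\mathcal R\,\partial\mathbf w=(\partial\mathbf B_2)\mathbf u_2-(\partial\mathcal R)\widehat{\mathbf w}-(\partial\mathcal R)\mathbf e .
$$

Using (12a) once more, together with (A3), (15), (16) and $\tau\le\tau_0$, we find

$$
\|\partial\mathbf x\|_{L^2}\le\|\partial\mathbf w\|_{L^2}\le c_2,\qquad c_2=K(\gamma a+\beta c_1\tau_0). \tag{17}
$$

In particular $\|\mathbf s\|_{L^2}\le2c_2\tau$ by (11). Finally, (A2) gives $\|\mathbf h-\widehat{\mathbf h}\|_{L^2}\le L\|\mathbf e\|_{L^2}$ and $\|\mathbf g-\widehat{\mathbf g}\|_{L^2}\le L_1\|\mathbf e\|_{L^2}$.

The Cauchy–Schwarz inequality in (14) now shows that $|\partial J-\partial\widehat J|\le(c/\alpha)\tau$ with

$$
c=\big(L\sqrt T+L_1c_2+\beta b\big)\,\alpha c_1+2b\,\alpha c_2. \tag{18}
$$

As the unit vector $\widetilde\theta$ was arbitrary, the theorem follows. □

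The estimate for the minimizers, [2, Corollary 2], follows by the argument given there.

**Corollary 1** *Under the assumptions of Theorem 2, let $\theta_*$ and $\widehat\theta_*$ minimize $J$ and $\widehat J$ over $\Theta$. Suppose that for some $\kappa>0$*

$$
\big(\nabla J(\widehat\theta_*)-\nabla J(\theta_*)\big)^T(\widehat\theta_*-\theta_*)\ge\kappa\|\widehat\theta_*-\theta_*\|^2 .
$$

*Then, with $c$ evaluated at $\widehat\theta_*$,*

$$
\|\theta_*-\widehat\theta_*\|\le\frac{c}{\alpha\kappa}\,(\sigma_{n+1}+\dots+\sigma_{N_1}).
$$

*Proof* Let $\delta=\widehat\theta_*-\theta_*$. Optimality over the convex set $\Theta$ gives $\nabla J(\theta_*)^T\delta\ge0\ge\nabla\widehat J(\widehat\theta_*)^T\delta$. Hence

$$
\kappa\|\delta\|^2\le\big(\nabla J(\widehat\theta_*)-\nabla\widehat J(\widehat\theta_*)\big)^T\delta\le\frac c\alpha\,\tau\,\|\delta\|.\qquad\square
$$

*Remark 1* (i) The proof does not require $\tau$ to be small or the coupled reduced system to be stable. It uses balanced truncation only through (11). In (17) one may keep $\tau$ in place of $\tau_0$.

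(ii) The constant $c$ conceals no negative power of $\alpha$. Indeed,

$$
\alpha\le\|\mathbf A\|\|\mathbf M^{-1}\|,\qquad \alpha K\le\|\mathbf O\|\|\mathbf M^{-1}\|,\qquad K\le2T\|\mathbf O\|\|\mathbf M^{-1}\|.
$$

So (18) is bounded in terms of $a,b,L,\gamma,T,\tau_0$ and norms of full order matrices.

(iii) If $\mathbf M_2$ depends on $\theta$, the time derivative of the state error enters the gradient error. It occurs in [2, (38)] as well, while [2, Lemmas 2 and 3] bound only the errors themselves. Inequality (16) supplies this step, and it is the only reason why $\mathbf A_{21}$ and $\mathbf A_2$ appear in $K$ and $\beta$. If $\mathbf M_2$ is constant, the middle component can be omitted from the norm on the left of (12a) and from the norms of $\mathbf e$ and $\partial\mathbf w$. The same proof then gives (18) with $\beta=\gamma$ and with $\max\{1,\|\mathbf C_1\|\}$ in place of $\|\mathbf O\|$.

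## 5 Conclusions

We have proved the gradient estimate of [2] under its original hypotheses and with an explicit constant. Under the convexity condition of [2], the estimate for the minimizers follows. The proof rests on the identity (14), in which every term contains either the state error or the truncation error operator as a factor. The full order sensitivity therefore only has to be bounded, and neither adjoint errors nor sensitivity errors have to be estimated.

## Appendix

**Lemma 2** *Let $\mathbf M$ be symmetric positive definite and let (2) hold. If $\mathbf M\mathbf y'+\mathbf A\mathbf y=\mathbf f\in L^2$ and $\mathbf y(0)=\mathbf 0$, then with $\nu=\min\{\alpha^{-1},2T\}$,*

$$
\|\mathbf M^{1/2}\mathbf y\|_{L^2}\le\nu\,\|\mathbf M^{-1/2}\mathbf f\|_{L^2},\qquad\text{and hence}\qquad
\|\mathbf y\|_{L^2}\le\nu\,\|\mathbf M^{-1}\|\,\|\mathbf f\|_{L^2}.
$$

*Proof* Testing the equation with $\mathbf y$ on $(0,t)$ gives

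$$
\tfrac12\|\mathbf M^{1/2}\mathbf y(t)\|^2+\alpha\int_0^t\|\mathbf M^{1/2}\mathbf y(s)\|^2\,ds\le\|\mathbf M^{-1/2}\mathbf f\|_{L^2}\|\mathbf M^{1/2}\mathbf y\|_{L^2}.
$$

The second term at $t=T$ yields the factor $\alpha^{-1}$. The first term, integrated over $(0,T)$, yields the factor $2T$. □

The next lemma is the bound of [6,7]. We reproduce the known time domain argument based on the sum and the difference of the two states; see [12,14].

**Lemma 3** *The balanced truncation of (3) described in Sect. 2 satisfies (5).*

*Proof* Since $\mathbf S$ is diagonal, every truncation again satisfies (4), with the corresponding leading block of $\mathbf S$. By the triangle inequality it suffices to show that removing the last state of a balanced system of order $k$ changes the output by at most $2\sigma_k\|\mathbf u\|_{L^2}$.

Let $\mathbf y$ be the state of that system, and let $\widehat{\mathbf y}$ be the truncated state with a zero appended. Then $\widehat{\mathbf y}'+\mathbf A_b\widehat{\mathbf y}=\mathbf B_b\mathbf u+\mathbf r$, where only the last entry of $\mathbf r$ can be nonzero. The functions $\mathbf y_\pm=\mathbf y\pm\widehat{\mathbf y}$ have the same last entry and satisfy

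$$
\mathbf y_-'+\mathbf A_b\mathbf y_-=-\mathbf r,\qquad\mathbf y_+'+\mathbf A_b\mathbf y_+=2\mathbf B_b\mathbf u+\mathbf r .
$$

The terms containing $\mathbf r$ therefore cancel in the derivative of

$$
V=\mathbf y_-^T\mathbf S\mathbf y_-+\sigma_k^2\,\mathbf y_+^T\mathbf S^{-1}\mathbf y_+ .
$$

With $\mathbf p=\mathbf B_b^T\mathbf S^{-1}\mathbf y_+$, the equations (4) give

$$
V'=-\|\mathbf C_b\mathbf y_-\|^2+\sigma_k^2\big(4\mathbf u^T\mathbf p-\|\mathbf p\|^2\big)\le-\|\mathbf C_b\mathbf y_-\|^2+4\sigma_k^2\|\mathbf u\|^2 .
$$

The output error is $\mathbf C_b\mathbf y_-$, and $V(0)=0\le V(T)$. Integration over $(0,T)$ completes the proof. □
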